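# A Short Proof for the Probabilistic Serial Mechanism with a Matroidal Family of Goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Sano, and Zhan extended the probabilistic serial mechanism to the case where the available sets of goods are the bases of a matroid. For strict preferences and a loopless matroid of rank at most the number of agents, they showed that the outcome is ordinally efficient, is envy-free, and can be realized by a lottery over assignments of bases.

We give a short, self-contained proof of this theorem and of their lexicographic characterization of the outcome. Efficiency and the characterization follow from one count on a tight set. The lottery comes from one alternating cycle, with no appeal to independent flows or matroid intersection. Given a rank oracle, the same cycle and submodular function minimization produce the lottery in strongly polynomial time.

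**Keywords:** Random assignment, probabilistic serial mechanism, matroids, tight sets, Birkhoff–von Neumann theorem

## 1. Introduction

Lotteries are a standard means of treating agents fairly when goods are indivisible and payments are ruled out. For agents with strict ordinal preferences, the probabilistic serial mechanism of Bogomolnaia and Moulin [3] lets everyone eat probability shares of her best remaining good at a common speed. The resulting matrix is ordinally efficient and envy-free, and the Birkhoff–von Neumann theorem turns it into a lottery.

Fujishige, Sano, and Zhan [9] allowed the set of distributed goods to be any base of a matroid. They later treated polymatroids [10]. For a loopless matroid of rank at most the number of agents, the main result of [9] says that the eating matrix is ordinally efficient, envy-free, and realizable by a lottery ([9, Theorems 3.2, 3.3, 4.2, and 4.3]). They also characterize the matrix lexicographically ([9, Theorem 3.4]) and compute the lottery in strongly polynomial time ([9, Section 4.2]). In this paper we reprove all of these statements under the same assumptions.

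The deepest step in [9] is the existence of the lottery, which is deduced from the integrality of independent flow polyhedra. The recent account of Garg, Tao, and Végh [11] deduces it from the polymatroid intersection theorem, which goes back to Edmonds [7]. The usual proofs of such integrality theorems first reduce the rank constraints to chains. One method uncrosses an optimal dual solution and applies total unimodularity [16, Section 41.4]. Another shows that a maximal chain spans all tight constraints and then counts dimensions [13].

Our proof needs no chain, spanning lemma, duality, or unimodularity. We group together the goods that no tight set separates, and we group together the agents whose rows are not full. Each group has an integer total, so the fractional entries contain a cycle (Lemma 4.1). This cycle also replaces the minors, the integral flow computation, and the general line search [14] used in the algorithm of [9]. For efficiency, a single count (Lemma 3.1) replaces the induction over eating phases in [9], and it gives the lexicographic characterization as well.

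What we offer is a shorter route, and its ingredients have clear antecedents.

- The use of exhaustion times comes from [3]. The closest precursor of Lemma 3.1 is the efficiency proof of Schulman and Vazirani [17], which has no matroid constraint. The property in that lemma is known in networking as max-min fairness [1].
- Alternating cycles are the classical way to prove the Birkhoff–von Neumann theorem, and [4] uses them for constrained lotteries.
- Our groups of goods are the standard partition associated with a distributive lattice of sets [8]. The integrality of tight sets is exploited in a similar way in pipage rounding [5] and in the counting proof of [13].

Section 2 fixes notation and recalls the one fact about tight sets that we need. Section 3 treats the goods as divisible and proves efficiency, envy-freeness, and the lexicographic characterization. Section 4 constructs the lottery and bounds the running time. Section 5 closes with remarks on the scope of the argument.

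## 2. Definitions and Preliminaries

There is a set $N$ of $n$ agents and a nonempty set $E$ of $m$ goods. Each agent lists all goods in strict order of preference. A *top set* of an agent is a nonempty initial segment of her list. For $x\in\mathbb R^E$ and $X\subseteq E$ we write $x(X)=\sum_{e\in X}x(e)$, and $\chi_e$ is the unit vector of $e$.

The available sets of goods are the bases of a matroid on $E$ with rank function $\rho$ and rank $r=\rho(E)$. As in [9], we assume throughout that the matroid has no loops and that $r\le n$. (One arranges this by deleting loops and, if $r>n$, truncating.) The function $\rho$ is integer-valued and submodular, and $\rho(\emptyset)=0$. Put

$$\mathrm P(\rho)=\{x\in\mathbb R^E\mid x(X)\le\rho(X)\ \ (\forall X\subseteq E)\},\qquad \mathrm B(\rho)=\{x\in \mathrm P(\rho)\mid x(E)=r\}.$$

A set $X$ is *tight* for $x\in\mathrm P(\rho)$ if $x(X)=\rho(X)$. The following fact is classical [7].

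**Lemma 2.1:** *Unions and intersections of tight sets are tight.*

(Proof) If $X$ and $Y$ are tight, then

$$\rho(X)+\rho(Y)=x(X\cup Y)+x(X\cap Y)\le\rho(X\cup Y)+\rho(X\cap Y)\le\rho(X)+\rho(Y),$$

so equality holds throughout. □

In particular there is a largest tight set, denoted by $\mathrm{sat}(x)$.

For an $N\times E$ matrix $Q$, let $Q_i$ be its $i$th row and put $x_Q=\sum_{i\in N}Q_i$. We call $Q$ a *random assignment* if $Q\ge0$ and $x_Q\in\mathrm B(\rho)$. A random assignment $P$ is

- *envy-free* if $P_i(U)\ge P_j(U)$ for all $i,j\in N$ and all top sets $U$ of $i$;
- *ordinally efficient* if no random assignment $Q\ne P$ satisfies $Q_i(U)\ge P_i(U)$ for all $i\in N$ and all top sets $U$ of $i$.

Note that the $nm$ numbers $Q_i(U)$, with $U$ a top set of $i$, determine $Q$.

## 3. Random Assignment

### 3.1. The eating procedure

The procedure of [9] can be stated as follows.

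**Eating**

**Step 0:** Put $P\leftarrow0$.

**Step 1:** For each $i\in N$ let $e_i$ be her best good outside $\mathrm{sat}(x_P)$, and put $b=\sum_{i\in N}\chi_{e_i}$. Find the largest $\lambda$ with $x_P+\lambda b\in\mathrm P(\rho)$, and add it to $P(i,e_i)$ for every $i\in N$.

**Step 2:** If $\mathrm{sat}(x_P)=E$, return $P$. Otherwise go to Step 1.

The stopping rule in [9] is $\rho(\mathrm{sat}(x_P))=r$. This is the same rule, because $r\ge x_P(E)\ge\rho(\mathrm{sat}(x_P))$.

Since $x_P$ only increases within $\mathrm P(\rho)$, a tight set stays tight. Each execution of Step 1 makes a set containing some $e_i$ tight, so there are at most $m$ executions. At the end $E$ is tight. Hence the output is a random assignment, and each of its rows has sum $r/n\le1$. From now on $P$ denotes this output.

Think of Step 1 as lasting $\lambda$ units of time, during which each agent $i$ eats $e_i$ at unit speed. Let $t(e)$ be the time at which $e$ enters the largest tight set. At any time $s<r/n$, every agent is eating her best good among the *available* ones, namely those with $t(e)>s$. The unavailable goods form a tight set, which remains tight for the final vector $x_P$.

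For nonempty $X\subseteq E$ put $t(X)=\max_{e\in X}t(e)$. Then for every agent $j$,

$$P_j(X)\le t(X),\quad\text{with equality if } X \text{ is a top set of } j. \tag{3.1}$$

Indeed, nobody eats from $X$ after time $t(X)$. Before that time $X$ contains an available good, so if $X$ is a top set of $j$, her best available good lies in $X$.

### 3.2. Efficiency and envy-freeness

The next lemma says that raising the share of one top set forces down a share that was no larger.

**Lemma 3.1:** *Let $Q$ be a random assignment with $Q_i(U)>P_i(U)$ for a top set $U$ of an agent $i$. Then some agent $j$ has a top set $V$ with*

$$Q_j(V)<P_j(V)\le P_i(U).$$

(Proof) Put $s=t(U)=P_i(U)$ and $S=\{e\in E\mid t(e)\le s\}$. Then $U\subseteq S$, and $S$ is tight for $x_P$. By (3.1),

$$Q_i(S)\ge Q_i(U)>s\ge P_i(S),\qquad\text{whereas}\qquad x_Q(S)\le\rho(S)=x_P(S).$$

So some agent $j$ has $Q_j(S)<P_j(S)$.

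Let $V$ be the longest initial segment of her list contained in $S$. She never eats a good of $S\setminus V$: before time $s$ her best good outside $S$ is available and better, and from time $s$ on all of $S$ is unavailable. Hence

$$Q_j(V)\le Q_j(S)<P_j(S)=P_j(V)\le s.$$

In particular $V\neq\emptyset$, so $V$ is a top set. □

**Theorem 3.2:** *The output $P$ of* Eating *is ordinally efficient and envy-free.*

(Proof) If a random assignment $Q\ne P$ lowers no agent's share of any of her top sets, then it raises one such share, which contradicts Lemma 3.1. For a top set $U$ of $i$ and any agent $j$, (3.1) gives $P_j(U)\le t(U)=P_i(U)$. □

### 3.3. The lexicographic characterization

Let $\mathbf T(Q)$ list the $nm$ numbers $Q_i(U)$, with $U$ a top set of $i$, in nondecreasing order. The following theorem of [9] extends results of [2, 17].

**Theorem 3.3:** *For every random assignment $Q\ne P$, the list $\mathbf T(Q)$ is lexicographically smaller than $\mathbf T(P)$.*

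(Proof) For each pair $c=(i,U)$ as above, write $p_c=P_i(U)$ and $q_c=Q_i(U)$. By efficiency, the number $a=\min\{q_c\mid q_c<p_c\}$ exists.

If $p_c\le a$, then $q_c=p_c$. Otherwise, directly or by Lemma 3.1, some $c'$ would satisfy $q_{c'}<p_{c'}\le a$, contrary to the definition of $a$.

If $p_c>a$, then $q_c\ge a$, and equality holds for at least one such $c$.

Thus both lists begin with the numbers $p_c\le a$. The next term equals $a$ in $\mathbf T(Q)$ and exceeds $a$ in $\mathbf T(P)$. □

## 4. Randomized Mechanism

### 4.1. Existence of the lottery

Let $\Omega$ be the polytope of random assignments whose row sums are at most one. It contains $P$. An integral member $Q$ of $\Omega$ is called an *assignment*. It gives each agent at most one good. Since $x_Q(e)\le\rho(\{e\})=1$, it gives out each good at most once. The set $B$ of goods given out satisfies $r=|B|=x_Q(B)\le\rho(B)$, so $B$ is a base.

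**Lemma 4.1:** *For every nonintegral $Q\in\Omega$ there is a nonzero $\{0,\pm1\}$-matrix $D$ such that $Q\pm\varepsilon D\in\Omega$ for all small $\varepsilon>0$.*

(Proof) Put two goods in the same group if they belong to the same tight sets for $x_Q$. Every tight set is then a union of groups. Given a group $G$, let $X$ be the intersection of the tight sets containing $G$, and let $Y$ be the union of the tight sets disjoint from $G$. (Both families are nonempty, as $E$ and $\emptyset$ are tight.) Then $G=X\setminus Y$, and Lemma 2.1 gives

$$x_Q(G)=x_Q(X\cup Y)-x_Q(Y)=\rho(X\cup Y)-\rho(Y)\in\mathbb Z.$$

Next, let each agent with row sum one be a group by herself, and let the remaining agents, if any, form a single group. These groups also have integer totals, because all entries of $Q$ add up to $r$.

Form a bipartite multigraph whose vertices are the groups. For each nonintegral entry $Q(i,e)$, draw an edge between the group of $i$ and the group of $e$. An integer sum cannot have exactly one nonintegral term, so no vertex has degree one. Since there is an edge, there is a cycle, possibly a pair of parallel edges. Its length is even. Let $D$ be alternately $+1$ and $-1$ along this cycle, and $0$ elsewhere.

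The matrix $D$ sums to zero over every group. Hence it sums to zero over the columns of each tight set, including $E$, and over each row in which $Q$ has sum one. It also vanishes wherever $Q$ does. So every constraint of $\Omega$ that holds with equality at $Q$ holds with equality at $Q\pm\varepsilon D$. The other constraints remain valid for small $\varepsilon$. □

**Example:** Take [9, Example 2], where $E=\{a,b,c,d\}$ and the bases are all pairs except $\{a,b\}$. In its outcome, agents 1, 2, and 3 get $1/4$ each of $a$ and $c$, and agent 4 gets $1/4$ each of $b$ and $d$. The tight sets are $\emptyset$, $\{a,b\}$, and $E$, so the groups of goods are $\{a,b\}$ and $\{c,d\}$. The four agents form one group. The entries $(1,a)$ and $(4,b)$ are parallel edges, and mass can be shifted between them in either direction.

**Theorem 4.2:** *There are assignments $Q^{(k)}$ and probabilities $\nu_k$ summing to one such that*

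$$P=\sum_k\nu_kQ^{(k)}. \tag{4.1}$$

*Drawing $Q^{(k)}$ with probability $\nu_k$ always distributes a base, gives each agent at most one good, and gives good $e$ to agent $i$ with probability $P(i,e)$.*

(Proof) By Lemma 4.1 every vertex of $\Omega$ is an assignment, and $P\in\Omega$ is a convex combination of vertices. The second sentence restates (4.1). □

Theorems 3.2 and 4.2 together are the main theorem of [9].

### 4.2. Computing the lottery

For the running time, and only for it, we quote a result that [9] also uses: a submodular function given by an evaluation oracle can be minimized in strongly polynomial time [12, 15].

**Theorem 4.3:** *Given a rank oracle, the matrix $P$ and an expression* (4.1) *with at most $nm+1$ terms can be computed in strongly polynomial time.*

(Proof) *Tight sets.* For $x\in\mathrm P(\rho)$, the function $g=\rho-x$ is submodular and nonnegative, and it vanishes exactly on the tight sets. Minimizing it over the sets that contain $e$, or that contain $e$ and avoid $f$, determines $\mathrm{sat}(x)$ and the groups of goods.

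*Step lengths.* We need the largest $\lambda$ with $x+\lambda d\in\mathrm P(\rho)$, where $d$ is $b$ or $\pm x_D$. In each case $d$ is integral and $d(X)\le nm$ for all $X$. If $d=0$ there is no restriction. Otherwise some $X$ has $d(X)>0$, and we apply Dinkelbach's iteration [6]: put $\lambda=g(X)/d(X)$ and minimize $g-\lambda d$. If the minimum is zero, $\lambda$ is the answer. If it is negative, replace $X$ by the minimizer, which has $d(X)>0$, and repeat.

Suppose $X$ and $X'$ are successive minimizers with negative values, found at $\lambda$ and at $\lambda'=g(X)/d(X)<\lambda$. Then

$$(\lambda'-\lambda)d(X)=g(X)-\lambda d(X)\le g(X')-\lambda d(X')<(\lambda'-\lambda)d(X'),$$

so $d(X')<d(X)$. Thus at most $nm+1$ minimizations are needed. This implements Eating.

*Splitting.* Given a nonintegral $Q\in\Omega$, take $D$ from Lemma 4.1. Compute the largest $\alpha,\beta>0$ with $Q+\alpha D\in\Omega$ and $Q-\beta D\in\Omega$, checking the sign and row constraints directly. Then $Q$ is a convex combination of these two endpoints. Each endpoint lies on a proper face of the smallest face of $\Omega$ containing $Q$.

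Start with the combination consisting of $P$ alone. In each round, split every nonintegral matrix. Then apply Carathéodory's reduction, by Gaussian elimination, to keep an affinely independent subfamily whose convex hull contains $P$. It has at most $nm+1$ members. Since $\dim\Omega\le nm$, all the matrices are integral after at most $nm$ rounds.

*Sizes of numbers.* Each step length is the slack of a constraint divided by a positive integer at most $nm$. Each step therefore multiplies the common denominator of a matrix by at most $nm$. Every matrix is reached from zero in at most $m+nm$ steps, so its entries have polynomial length. The coefficients after each round also have polynomial length, being the unique solution of a linear system in these entries. The total time is thus polynomial in $n$ and $m$. □

## 5. Concluding Remarks

Apart from the running time, the proof uses submodularity only through Lemma 2.1. Closure under unions makes the unavailable goods a tight set, which gives efficiency. Closure under both operations gives each group of goods an integer total, which gives the lottery.

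The paper [9] also contains a cycle criterion for the efficiency of an arbitrary random assignment and a connection with minimum-cost flows ([9, Theorems 3.1 and 3.5]). Neither is needed for the main theorem, and we have not reproved them.
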